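# The Degree of Heteroskedasticity and the Worst-Case Size of Robust t-Tests under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far heteroskedasticity can distort the jackknife (HC3) $t$-test in a linear regression with fixed regressors, leverages below one and independent Gaussian errors. For every critical value $c>1$, the supremum of the null rejection probability over sample sizes, designs and variances is exactly $(2/\pi)\arcsin\{1/(\sqrt2\,c)\}$. This replaces the known Cauchy bound by a sharp one, and the bound extends to clusters whose deletion leaves the design of full rank. Small leverage removes little of the distortion. For $c>1.9$, as the maximal leverage $h$ tends to zero, the supremum converges to $\pi^{-1}\arctan\{c/(c^2-1)\}$, which is 19.2% for a nominal 5% test. Finally, let $\lambda$ bound the ratio of the largest to the smallest error variance. For $c\ge\sqrt3$, the excess size is at most a constant times $h\sqrt\lambda$ in every sample. As $h\to0$, the worst-case size tends to the nominal level if and only if $h^2\lambda\to0$.

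## 1 Introduction

One reason to measure heteroskedasticity is to know when standard inference can be trusted. Song and Taamouti (2021) give this motivation for their quantile-based measure. They point to evidence that tests built on heteroskedasticity-consistent standard errors lose control of size to an extent that depends on the degree of heteroskedasticity; see Cribari-Neto (2004) and Hausman and Palmer (2012). Their paper supplies a measure but leaves its relation to size open. How large can the distortion be, and what degree of heteroskedasticity is needed to produce it? We answer both questions for fixed regressors and independent Gaussian errors.

For a sample mean, the answer at the usual levels is known. Bakirov and Székely (2006) show that Student's two-sided test keeps any level up to 8.3%, whatever the variances; see also Ibragimov and Müller (2010). Less is known for regression. Chesher and Jewitt (1987) bound the bias of the variance estimator of White (1980) in terms of leverage and the variance ratio, but a bias bound does not determine size. Pötscher and Preinerstorfer (2025) give conditions under which size-controlling critical values exist for a given design, and compute them numerically. Cattaneo, Jansson and Newey (2018) study many-covariate asymptotics. Hounyo (2026) studies when robust and classical variances differ for a given contrast.

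The closest result is due to Hansen (2025). For Gaussian errors and $c\ge1$, he proves that the jackknife $t$-statistic exceeds $c$ in absolute value no more often than a Cauchy variable does. His theorem also covers rank-deficient leave-out designs, which we exclude. To our knowledge, the exact worst case has not been found, with or without a restriction on leverage.

We make three contributions. First, for $c>1$, we find the exact worst-case size of the HC3 test over designs with leverages below one. Second, for $c>1.9$, we find its exact limit as leverage vanishes. At $c=1.96$ these values are 23.5% and 19.2%, so a leverage diagnostic alone gives little protection. Third, for $c\ge\sqrt3$, we show that the level is maintained under vanishing leverage $h$ precisely when the variance ratio $\lambda$ is $o(h^{-2})$. The usual argument for asymptotic normality makes every observation's share of the variance negligible, which is guaranteed only when $\lambda=o(h^{-1})$.

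The exact values rest on one inequality, Lemma 2. It converts a variance bound for pairs of observations into a constraint on the whole spectrum of the quadratic form that defines the test. As a result, the least favorable configurations have only two effective observations, however large the sample.

Section 2 describes the framework, and Section 3 states the results. Section 4 reports numerical values, and Section 5 concludes. All proofs are in the Appendix.

## 2 Framework

Consider the regression

$$Y_t=X_t'\beta+\sigma_t\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$

under the following assumptions.

**C.1.** The $T\times d$ matrix $X$ is nonrandom with rank $d$. The diagonal entries $h_t$ of $P=X(X'X)^{-1}X'$, called leverages, are smaller than one.

**C.2.** The $\epsilon_t$ are independent $N(0,1)$, and the $\sigma_t$ are positive constants.

Strictly exogenous regressors are covered by conditioning, but lagged dependent variables are not.

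### 2.1 The robust test

Let $\theta=\gamma'\beta$ with $\gamma\ne0$. Its least squares estimator is $\hat\theta=\sum_tw_tY_t$, where $w=X(X'X)^{-1}\gamma$. Write $\hat u_t$ for the residuals and $\hat\theta_{-t}$ for the estimator without observation $t$. The HC3 variance estimator, a form of the jackknife of MacKinnon and White (1985), is

$$\hat V=\sum_{t=1}^T(\hat\theta-\hat\theta_{-t})^2=\sum_{t=1}^T\frac{w_t^2\hat u_t^2}{(1-h_t)^2}.$$

The test rejects the true value when $(\hat\theta-\theta)^2>c^2\hat V$. Its nominal level is $\alpha(c)=2\Phi(-c)$.

### 2.2 Degree of heteroskedasticity

As in Cribari-Neto (2004), we index the degree of heteroskedasticity by $\max_t\sigma_t^2/\min_t\sigma_t^2$. For $h\in(0,1)$ and $\lambda\in[1,\infty]$, define the worst-case size

$$S(c;h,\lambda)=\sup\Pr\{(\hat\theta-\theta)^2>c^2\hat V\}.\tag{2}$$

The supremum runs over all $T,d,X,\gamma,\sigma$ satisfying C.1–C.2, with $\max_th_t\le h$ and variance ratio at most $\lambda$.

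For comparison, let $\rho_\tau(u)=u(\tau-1\{u<0\})$ and $r_\tau(Z)=\min_\xi E\rho_\tau(Z-\xi)$. Let $J$ be uniform on $\{1,\dots,T\}$ and independent of $\epsilon\sim N(0,1)$. The unweighted measure of Song and Taamouti (2021), evaluated at the design, is

$$H(\tau)=1-\frac{E(\sigma_J)\,r_\tau(\epsilon)}{r_\tau(\sigma_J\epsilon)}.$$

## 3 Worst-case size

### 3.1 Unrestricted degree

The following theorem gives the exact finite-sample worst case.

**Theorem 1** *Suppose C.1–C.2 hold and $c>1$. Then*

$$\Pr\{(\hat\theta-\theta)^2>c^2\hat V\}\le\frac2\pi\arcsin\frac1{\sqrt2\,c}.\tag{3}$$

*The right side equals $S(c;h,\infty)$ whenever $h\ge(c^2-1)/(2c^2-1)$.*

*More generally, let $\xi_1,\dots,\xi_G$ be independent centered Gaussian vectors. Let $N,N_1,\dots,N_G$ be linear forms in them, where $N_g$ does not involve $\xi_g$. Then $\Pr\{N^2>c^2\sum_g(N-N_g)^2\}$ obeys the same bound.*

The last statement is a distributional counterpart, for Gaussian linear statistics, of the inequality of Efron and Stein (1981). It covers the cluster jackknife with arbitrary within-cluster covariance, provided that deleting any one cluster leaves a design of full rank.

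Sharpness in Theorem 1 uses two observations of substantial leverage. The next theorem shows how much distortion remains when every leverage is small.

**Theorem 2** *Suppose C.1–C.2 hold and $c>1.9$. Then*

$$\lim_{h\to0}S(c;h,\infty)=\frac1\pi\arctan\frac{c}{c^2-1}.\tag{4}$$

*The same limit holds for $S(c;h,\lambda)$ if $h\to0$ and $h^3\lambda\to\infty$. It is approached by designs with two binary regressors.*

The upper bounds in both theorems hold for all variances. By conditioning, they also hold for Gaussian scale mixtures, such as Student and Laplace errors.

### 3.2 Restricted degree

We now locate the degree of heteroskedasticity at which the test begins to fail.

**Theorem 3** *Suppose C.1–C.2 hold and $c\ge\sqrt3$. There is a constant $C$, depending only on $c$, with the following properties.*

*(i) For all $h\in(0,1)$ and $\lambda\ge1$,*

$$\alpha(c)\le S(c;h,\lambda)\le\alpha(c)+Ch\sqrt\lambda.$$

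*(ii) If $h\to0$ and $h\sqrt\lambda\to\kappa\in(0,\infty]$, then*

$$\liminf S(c;h,\lambda)\ge\alpha(c)+C^{-1}\min(\kappa,1).$$

*If $\kappa=\infty$, then also $\liminf S(c;h,\lambda)\ge\pi^{-1}\arcsin(1/c)$.*

*Consequently, as $h\to0$, $S(c;h,\lambda)\to\alpha(c)$ if and only if $h^2\lambda\to0$.*

The square arises because failure takes two steps. An observation must first carry a sizable share of the variance of $\hat\theta$, which costs a variance factor of order $1/h$. This alone is harmless, because its residual then enlarges $\hat V$. Its fitted value must also be noisy enough to cancel its error on occasion, and this costs a second factor of order $1/h$.

The HC0, HC1 and HC2 variance estimators lie between $(1-h)^2\hat V$ and $\hat V/(1-h)$. For $c>1.9$, the limit statements of Theorems 2 and 3 therefore hold for them as well.

An average measure of heteroskedasticity cannot play the role of $\lambda$.

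**Proposition 1** *Under C.1–C.2, fix $\tau\in(0,1)$ and $\eta>0$. Adding the restriction $H(\tau)\le\eta$ does not change the supremum in (2).*

## 4 Numerical illustration

Table 1 evaluates the formulas above. No simulation is involved.

**Table 1: Worst-case size and size-controlling critical values under C.1–C.2**

| Case | Size at 1.96 | Size at 2.576 | 5% critical value | 1% critical value |
|---|---|---|---|---|
| Limit as $h\to0$, $h^2\lambda\to0$ | 5.0% | 1.0% | 1.96 | 2.58 |
| Limit as $h\to0$, $h^3\lambda\to\infty$ | 19.2% | 13.6% | 6.47 | 31.85 |
| All designs and variances (exact) | 23.5% | 17.7% | 9.01 | 45.02 |
| Cauchy bound of Hansen (2025) | 30.0% | 23.6% | 12.71 | 63.66 |

By Theorem 3(ii), the limiting worst-case size at 1.96 is already at least 17.0% once $h^2\lambda\to\infty$. All entries are worst cases over designs, and a particular design may behave much better.

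## 5 Conclusion

For fixed regressors and Gaussian errors, we obtained the exact worst-case size of the HC3 test for $c>1$ and its exact small-leverage limit for $c>1.9$. For $c\ge\sqrt3$, we showed that $h^2\lambda\to0$ is necessary and sufficient for the level to be maintained as $h\to0$. We have not determined the exact value for fixed $h<(c^2-1)/(2c^2-1)$, or the exact limit when $\lambda$ lies between the orders $h^{-2}$ and $h^{-3}$.

## A Appendix

### A.1 Notation and known results

Throughout, $R=c^2$ and $r=R-1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The variables $Z_0,Z_1,\dots$ are independent $N(0,1)$.

For a square matrix $L$ with vector of diagonal entries $a$, put

$$Q_R=aa'/R-L'L,\qquad p_R(L)=\Pr\{(a'\epsilon)^2>R|L\epsilon|^2\},\qquad\epsilon\sim N(0,I).$$

The rejection probability in model (1) is $p_R(L)$ with

$$L_{ii}=a_i=w_i\sigma_i,\qquad L_{ij}=-\frac{w_iP_{ij}\sigma_j}{1-h_i}\quad(j\ne i).\tag{5}$$

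Since $P$ is an orthogonal projection and $Pw=w$,

$$\sum_{j\ne i}P_{ij}^2=h_i(1-h_i),\qquad w_i^2\le h_i|w|^2.\tag{6}$$

We use two known results. The first is the formula of Craig (1991): $\Pr(Z_0^2>x)=Ee^{-x/(2u)}$ for $x\ge0$, where $u=\sin^2\varphi$ and $\varphi$ is uniform on $(0,\pi/2)$. For $\mu_k\ge0$, it gives

$$\Psi(\mu_1,\mu_2,\dots):=\Pr\Big\{Z_0^2>\sum_k\mu_kZ_k^2\Big\}=E\prod_k(1+\mu_k/u)^{-1/2}.\tag{7}$$

Representations of this type are also central to Bakirov and Székely (2006). In particular,

$$\Psi(x)=\frac2\pi\arctan\frac1{\sqrt x}=\frac2\pi\arcsin\frac1{\sqrt{1+x}},\qquad\Psi(x,x)=1-\sqrt{\frac x{1+x}}.$$

The second is the theorem of Bakirov and Székely (2006), stated as Theorem 1 in Ibragimov and Müller (2010). For two or more independent centered Gaussian observations, not all degenerate, Student's two-sided test of nominal level $\alpha\le2\Phi(-\sqrt3)$ rejects with probability at most $\alpha$. Appending zero observations and letting their number diverge gives

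$$\Pr\Big\{(a'\epsilon)^2>c^2\sum_ia_i^2\epsilon_i^2\Big\}\le\alpha(c),\qquad c\ge\sqrt3.\tag{8}$$

### A.2 Proofs

We first prove four lemmas. For $R\ge1$, let $m_1(R)=2R-1$, and let $m_0(R)\ge1$ solve

$$\frac{(m_0-1)^2}{4m_0}=\frac{(R-1)^2}{R}.\tag{9}$$

In Lemmas 1 and 2, $m$ denotes $m_1$ for arbitrary $L$, and may be taken to be $m_0$ when $L$ is lower triangular.

**Lemma 1:** *Let $R\ge1$. Let $\xi$ be a centered random vector supported on a coordinate plane, whose covariance matrix on that plane has condition number at most $m(R)$. Then $E\,\xi'Q_R\xi\le0$.*

**Proof of Lemma 1:** Call the two coordinates 1 and 2, in increasing order, and let $g$ be their correlation. If $M$ is the covariance matrix, then $1-g^2\ge4\det M/(\operatorname{tr}M)^2$. Hence $|g|\le(m-1)/(m+1)$. After rescaling the columns of $L$, we may assume that both variances equal one. Then

$$E(a'\xi)^2=a_1^2+a_2^2+2ga_1a_2,\qquad E(L\xi)_i^2\ge(1-g^2)a_i^2\quad(i=1,2).$$

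If $m=m_1$, then $|g|\le1-1/R$. Thus $1+|g|\le R(1-g^2)$, which proves the claim.

If $L$ is lower triangular, then $E(L\xi)_1^2=a_1^2$. It suffices that

$$\begin{pmatrix}R-1&-g\\-g&R(1-g^2)-1\end{pmatrix}$$

be positive semidefinite. This is equivalent to $g^2/(1-g^2)\le(R-1)^2/R$, which follows from (9). ∎

The form $Q_R$ is nonpositive on $a^\perp$, so it has at most one positive eigenvalue. If it has none, then $p_R(L)=0$. Otherwise, rescale $L$ so that the eigenvalues are $1,-\mu_1,-\mu_2,\dots$, with $\mu_1\ge\mu_2\ge\dots\ge0$. Then $p_R(L)=\Psi(\mu_1,\mu_2,\dots)$. Put $\nu=\sum_{k\ge2}\mu_k$.

**Lemma 2:** *Let $R>1$, and suppose that $Q_R$ has a positive eigenvalue. For every $R'\in[1,R]$,*

$$\frac R{R'}\le\frac{\mu_1}{m(R')}+\nu.\tag{10}$$

The case $R'=1$ reads $\sum_k\mu_k\ge R$. This is the trace inequality that yields the Cauchy bound.

**Proof of Lemma 2:** The dimension is at least two, since $Q_R\le0$ in dimension one. Let $e,f$ be orthonormal eigenvectors for $1$ and $-\mu_1$. Write

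$$Q_{R'}=K-\mu_1ff'-\Gamma,\qquad K=ee'+(1/R'-1/R)aa',$$

where $\Gamma\succeq0$ has trace $\nu$. From $e'Q_Re=1$ we get $(a'e)^2\ge R$, and hence $e'Ke\ge R/R'$. Define

$$x=Ke/\sqrt{e'Ke},\qquad y=x-(x'f)f.$$

By the Cauchy–Schwarz inequality, $K\succeq xx'$. Also $y'f=0$ and $|y|^2\ge(y'e)^2=e'Ke\ge R/R'$.

We next split the relation $\sum_iy_if_i=0$ into pairs, as in the standard representation of a centered law as a mixture of centered two-point laws. Let $s=\sum_i(y_if_i)_+$.

- For each pair with $y_if_i>0>y_jf_j$, let $D$ be the diagonal matrix with $D_{ii}^2=|y_jf_j|/s$, $D_{jj}^2=y_if_i/s$, and all other entries zero.
- For each $i$ with $y_if_i=0$, let $D$ be the projection on coordinate $i$.

This family satisfies $\sum_DD^2=I$, and $Dy\perp Df$ for every member.

Fix $D$ and a coordinate plane containing its range. Choose an orthonormal basis $v_1,v_2$ of the plane such that $Dy$ is a multiple of $v_1$ and $Df$ is a multiple of $v_2$. Put $M=v_1v_1'+v_2v_2'/m(R')$, so that $M\preceq I$. The matrix $LD$ has diagonal $Da$ and is lower triangular whenever $L$ is. Applying Lemma 1 to $LD$, and using $v_1'Dx=v_1'Dy$, gives

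$$0\ge\operatorname{tr}(MDQ_{R'}D)\ge|Dy|^2-\frac{\mu_1}{m(R')}|Df|^2-\operatorname{tr}(D^2\Gamma).$$

Summing over $D$ proves (10). ∎

**Lemma 3:** *For every square $L$ and $R>1$, $p_R(L)\le\Psi(2R-1)$.*

**Proof of Lemma 3:** Let $\Pi=\prod_k(1+\mu_k)$. For $u\le1$, expanding the product shows that $\prod_k(1+\mu_k/u)\ge1+(\Pi-1)/u$. By (7), it suffices to prove $\Pi\ge2R$.

This is immediate if $\mu_1\ge2R-1$. If $1\le\mu_1<2R-1$, take $R'=(1+\mu_1)/2$ in (10), with $m=m_1$. This gives

$$2R\le(1+\mu_1)(1+\nu)\le\Pi.$$

If $\mu_1<1$, note that $\Pi-2\sum_k\mu_k$ is affine in each $\mu_k$. At a vertex of the unit cube with $j$ ones, it equals $2^j-2j\ge0$. Hence $\Pi\ge2\sum_k\mu_k\ge2R$. ∎

**Lemma 4:** *If $L$ is lower triangular and $c\ge1.9$, then $p_R(L)\le\vartheta/\pi$, where $\vartheta=\arctan(c/r)$.*

**Proof of Lemma 4:** Write $p=p_R(L)$ and $m=m_0(R)$. By (9), $\cot\vartheta=(m-1)/(2\sqrt m)$, so $\vartheta/\pi=\Psi(m)$. By (7), $p\le\Psi(\mu_1,\nu)$.

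*Case 1: $\nu\le1/3$.* Tilt the law of $u$ by the weight $\{u/(u+\mu_1)\}^{1/2}$. Since $(u+\mu_1)^{-1/2}$ is decreasing, the tilted mean is at most $Eu^{3/2}/Eu^{1/2}=2/3$. The function $\{u/(u+\nu)\}^{1/2}$ is concave and nondecreasing, so Jensen's inequality gives

$$\Psi(\mu_1,\nu)\le\Psi(\mu_1)(1+3\nu/2)^{-1/2}.$$

Taking $R'=R$ in (10) gives $\mu_1\ge m(1-\nu)$. By concavity of the arctangent, $\Psi(\mu_1)\le\Psi(m)(1-\nu)^{-1/2}$. Since $(1-\nu)(1+3\nu/2)\ge1$, we obtain $p\le\Psi(m)$.

For the remaining cases, the inequality $\csc^2\vartheta\ge\vartheta^{-2}+1/3$ and the bound $R\ge3.61$ give

$$\vartheta^{-2}\le\cot^2\vartheta+\tfrac23=R-\tfrac43+R^{-1}\le R-1.05.$$

It therefore suffices to show that

$$(\pi p)^{-2}\ge R-1.05.\tag{11}$$

Let $W(x)=1/\Psi(x,x)=1+x+\sqrt{x(1+x)}$. This function is concave, and $W(x)-2x$ is increasing. We use

$$W(x)\ge2x+1.44\quad(x\ge1.7),\qquad\frac{(2x+1.44)^2}{\pi^2}\ge2x-1.05\quad(x\in\mathbb R).\tag{12}$$

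The first inequality follows by evaluation at $1.7$. The second holds because $z^2/\pi^2-z\ge-\pi^2/4>-2.49$ for all $z$.

*Case 2: $\nu>1/3$ and $\mu_1\le\nu$.* Every $\mu_k$ is at most $\bar\mu=(\mu_1+\nu)/2$, and $\bar\mu\ge R/2$. Concavity of the logarithm gives $\prod_k(1+\mu_k/u)\ge(1+\bar\mu/u)^2$. Thus $p\le1/W(R/2)$, and (12) gives (11).

*Case 3: $\mu_1>\nu>1/3$.* Now $\mu_1\ge R/2>1.7$. Define $s>0$ by $s^2=2W(\nu)/\pi^2$. Since $W(1/3)=2$, we have $s>2/\pi$. The Cauchy–Schwarz inequality in (7) gives

$$(\pi p)^{-2}\ge W(\mu_1)W(\nu)/\pi^2\ge s^2(\mu_1+0.72).\tag{13}$$

Suppose first that $s\ge1$. Then $\nu>1.7$, because $W(1.7)<\pi^2/2$. By (12), the right side of (13) is at least

$$\mu_1-\nu+s^2(\nu+0.72)\ge\mu_1-\nu+\frac{(2\nu+1.44)^2}{\pi^2}\ge\mu_1+\nu-1.05.$$

Since $\mu_1+\nu\ge R$, (11) follows.

Suppose next that $2/\pi<s<1$. Take $R'=s(2-s)/(2s-1)$, which lies in $(1,3.2)$. Substitution in (9) shows that $m_0(R')=R'/s^2$. Hence (10) reads

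$$R\le s^2\mu_1+R'\nu.\tag{14}$$

We have $W(1/3)=2$, $W(16/9)=5$ and $2<W(\nu)<5$. By concavity of $W$,

$$\nu\le\frac{13W(\nu)-17}{27}\le\frac{64.2s^2-17}{27}\le0.583(4s^2-1).$$

With $x=1-s$, it follows that

$$\begin{aligned}R'\nu-0.72s^2&\le0.583(1-x^2)(3-2x)-0.72(1-x)^2\\&=1.029+0.274x-x^2\{0.72+0.583(3-2x)\}\\&\le1.029+0.274x-x^2<1.05.\end{aligned}$$

Together with (13) and (14), this proves (11). ∎

**Proof of Theorem 1:** Inequality (3) is Lemma 3 applied to (5).

For the general statement, write each $\xi_g$ as a linear image of a standard Gaussian block. Rotate each block so that $N$ depends on it only through its first coordinate. Let $L$ have the coefficients of $N-N_g$ in the row of that coordinate, and zeros in the other rows. Since $N_g$ does not involve block $g$, the diagonal of $L$ is the coefficient vector of $N$. Lemma 3 applies.

For sharpness, take one regressor with values $(1,1,\delta,\dots,\delta)$, where $\delta$ occurs $n$ times and $n\delta^2=1/r$. For large $n$, the maximal leverage is $r/(2r+1)=(c^2-1)/(2c^2-1)$. Let $\sigma_1=\sigma_2=1$ and $\sigma_t=1/n$ otherwise. Scale $\gamma$ so that $w$ equals the regressor. As $n\to\infty$,

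$$\hat\theta-\theta\to\epsilon_1+\epsilon_2,\qquad\hat V\to(\epsilon_1-r\epsilon_2/R)^2+(\epsilon_2-r\epsilon_1/R)^2$$

in probability. The limiting rejection event is $(\epsilon_1+\epsilon_2)^2>(2R-1)(\epsilon_1-\epsilon_2)^2$, whose probability is $\Psi(2R-1)$.

Here and below, the boundary of the limiting event lies in the zero set of a nonzero polynomial in Gaussian variables. It has probability zero, so the rejection probabilities converge. ∎

The remaining lower bounds use the following design, denoted $\mathcal D(n,k)$. Group A has $n$ observations with $X_t=(1,0)'$. Group B has $n$ observations with $X_t=(0,1)'$. Group C has $k$ observations with $X_t=(1,1)'$, where $k$ is fixed. All leverages are at most $2/n$, and we take $n=\lceil2/h\rceil$.

For any real $\omega$, the contrast $\gamma=X'X(1,\omega)'$ gives weights $1$, $\omega$ and $1+\omega$ to the three groups. If $U_A,U_B,U_C$ are the group sums of the errors, then

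$$\hat\beta-\beta=\frac1n\Big(I-\frac{k}{n+2k}\mathbf 1\mathbf 1'\Big)\binom{U_A+U_C}{U_B+U_C}.\tag{15}$$

**Proof of Theorem 2:** *Upper bound.* Order the observations by decreasing $\sigma_t$, and normalize $|a|=1$. Write $L=L^\circ+L^+$, where $L^+$ is the strictly upper triangular part. By (5) and (6),

$$\|L^+\|_F^2\le\sum_ia_i^2\frac{h_i}{1-h_i}\le\frac h{1-h}.$$

Fix $\delta>0$ with $c'=c/(1+\delta)\ge1.9$. If $|a'\epsilon|>\delta$ and $c|L^+\epsilon|\le\delta^2$, rejection implies $|a'\epsilon|>c'|L^\circ\epsilon|$. By Markov's inequality,

$$p_R(L)\le p_{c'^2}(L^\circ)+\delta+\frac{c^2h}{(1-h)\delta^4}.$$

Apply Lemma 4 to $L^\circ$, let $h\to0$, and then let $\delta\to0$.

*Lower bound.* Use $\mathcal D(n,1)$ with $\omega=1/(rn)$, and put $g=\sqrt{1+Rr}$. Let $s/\sqrt n\to\infty$. Give one observation in B the error $rns\,Z_0$, and give the observation in C the error $gs\,Z_1$. All other errors have variance one. For large $n$, the variance ratio is $(rns)^2$. We can therefore choose $s$ so that this ratio is at most $\lambda$ whenever $h^3\lambda\to\infty$.

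By (15),

$$\hat\beta_1-\beta_1=O_p(s/n),\qquad\hat\beta_2-\beta_2=rsZ_0+O_p(s/n).$$

The observations of variance one contribute $O_p(n+s^2/n)=o_p(s^2)$ to $\hat V$. Hence

$$(\hat\theta-\theta)/s\to Z_0+gZ_1,\qquad\hat V/s^2\to Z_0^2+(gZ_1-rZ_0)^2.$$

Moreover,

$$(Z_0+gZ_1)^2-R\{Z_0^2+(gZ_1-rZ_0)^2\}=g^2\{2gZ_0Z_1-r(Z_0^2+Z_1^2)\}.$$

In polar coordinates, this is positive with probability $\pi^{-1}\arccos(r/g)$. Since $g^2-r^2=R$, this probability equals $\pi^{-1}\arctan(c/r)$. ∎

**Proof of Theorem 3:** *(i)* The inequality $S\ge\alpha(c)$ follows from the homoskedastic sample mean as $T\to\infty$.

For the upper bound, normalize $|a|=1$ and write $L=A-B$, where $A=\operatorname{diag}(a)$. By (5) and (6), every row of $B$ has squared norm at most $\lambda h^2/(1-h)$. Put

$$Q^\circ=aa'/R-A^2,\qquad F=AB+B'A.$$

Then $Q_R\preceq Q^\circ+F$ and $\operatorname{tr}F=0$. For $h\le1/2$, we also have $\|F\|_F\le\delta:=3h\sqrt\lambda$. Let $\eta=\eta(c)\in(0,1)$ be chosen below. By enlarging $C$, we may assume $\delta\le\eta/2$, which implies $h\le1/2$.

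Let $\ell_0\ge\ell_1\ge\dots$ be the eigenvalues of $Q^\circ$, so that $\ell_j\le0$ for $j\ge1$. By the Hoffman–Wielandt inequality, the eigenvalues of $Q^\circ+F$ are $\ell_j+\delta_j$, with $\sum_j\delta_j^2\le\delta^2$. Also $\sum_j\delta_j=0$. Thus

$$p_R(L)\le\Pr\Big\{\sum_j(\ell_j+\delta_j)Z_j^2>0\Big\}.\tag{16}$$

Suppose first that $\ell_0\le\eta$. Let $U=\sum_j\max(-\ell_j,0)Z_j^2$. Then $EU\ge-\operatorname{tr}Q^\circ\ge2/3$, so $Ee^{-U/(2x)}\le\{1+2/(3x)\}^{-1/2}$ for $x>0$. It follows that $\Pr(U\le x)\le3\sqrt x$. The variable $\eta Z_0^2+|\sum_j\delta_jZ_j^2|$ has mean at most $2\eta$. Taking $x=\sqrt\eta$, we bound (16) by $3\eta^{1/4}+2\sqrt\eta$. Choose $\eta$ so that this is at most $\alpha(c)$.

Suppose now that $\ell_0>\eta$. Let $\mu_1\ge\mu_2\ge\dots$ be the numbers $-\ell_j/\ell_0$, $j\ge1$, in decreasing order, and put

$$G=-\ell_0^{-1}\sum_{j\ge1}\ell_jZ_j^2,\qquad\Delta=\sum_{j\ge1}\delta_jZ_j^2.$$

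We need a negative moment of $G$. Order the coordinates so that $a_1^2\ge a_2^2\ge\cdots$. The eigenvalue equation for $\ell_0$ is

$$\sum_i\frac{a_i^2}{\ell_0+a_i^2}=R\ge3.$$

Each term is below one, so $\sum_{i\ge3}a_i^2\ge\ell_0$. Rank-one interlacing gives $\ell_0\mu_k\ge a_{k+1}^2$, and hence $\sum_{k\ge2}\mu_k\ge1$. Lemma 2, applied to $A$, gives $\sum_k\mu_k\ge3$.

It follows that $\prod_k(1+z\mu_k)\ge(1+z)^2$ for all $z\ge0$. If $\mu_1\ge1$, this follows from the first of the two sums. If $\mu_1<1$, it follows from the second, because $1+z\mu_k\ge(1+z)^{\mu_k}$. Thus the Laplace transform of $G$ is at most that of $\chi_2^2$. Since $x^{-3/4}$ is a positive mixture of decaying exponentials,

$$EG^{-3/4}\le E(\chi_2^2)^{-3/4}<\infty.$$

Let $q(x)=\Pr(Z_0^2>x)$. For $x>0$ and real $x'$, we have $|q(x')-q(x)|\le|x'-x|/\sqrt x$. The right side of (16) equals $Eq(G')$, where $G'=(\ell_0G-\Delta)/(\ell_0+\delta_0)$ and

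$$|G'-G|\le(2/\eta)(\delta G+|\Delta|).$$

We have $EG\le1+1/\eta$. Since $|E\Delta|\le\delta$ and $\sum_j\delta_j^2\le\delta^2$, computing the fourth moment shows that $\|\Delta\|_3$ is at most an absolute constant times $\delta$. Hölder's inequality gives

$$Eq(G')-Eq(G)\le\frac2\eta\Big\{\delta\sqrt{EG}+\|\Delta\|_3\,(EG^{-3/4})^{2/3}\Big\}\le C'\delta,$$

where $C'$ depends only on $c$. Finally, $Eq(G)=\Pr(\epsilon'Q^\circ\epsilon>0)\le\alpha(c)$ by (8). This proves (i).

*(ii)* Use $\mathcal D(n,k)$ with standard deviations $1$, $bn$ and $g\sqrt n$ in groups A, B and C, and with $\omega=v/(bn)$. Here $b,g>0$ and $v\ge0$ are fixed. For large $n$, the variance ratio is $(bn)^2$, which is at most $\lambda$ if $2b<\kappa$.

Let $Z_0,Z_1$ be the standardized error sums in A and B, and let $\epsilon_1,\dots,\epsilon_k$ be the standardized errors in C. By (15),

$$\hat\beta_1-\beta_1=O_p(n^{-1/2}),\qquad\hat\beta_2-\beta_2=b\sqrt nZ_1+O_p(n^{-1/2}).$$

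The law of large numbers then gives, jointly in distribution,

$$\frac{\hat\theta-\theta}{\sqrt n}\to N=Z_0+vZ_1+g\sum_{i=1}^k\epsilon_i,\qquad\frac{\hat V}n\to V=1+v^2+\sum_{i=1}^k(g\epsilon_i-bZ_1)^2.\tag{17}$$

Take $v=2$, $g=k^{-1/2}$ and $b=1/(2k)$. Put $Z_2=k^{-1/2}\sum_i\epsilon_i$. Then

$$N=Z_0+2Z_1+Z_2,\qquad V=5+\frac{\chi^2_{k-1}+(Z_2-Z_1/2)^2}{k},$$

where the chi-square variable is independent of $Z_0,Z_1,Z_2$. The variable $N$ has variance 6 and is uncorrelated with $Z_2-Z_1/2$, so it is independent of $V$. The limiting rejection probability is therefore $E\psi(V/6)$, where $\psi(x)=2\Phi(-c\sqrt x)$.

We have $V/6\ge5/6$, and

$$E(V/6-1)=\frac1{24k},\qquad E(V/6-1)^2=\frac1{18k}+O(k^{-2}),\qquad E|V/6-1|^3=O(k^{-3/2}).$$

With $\phi$ the standard normal density, $\psi'(1)=-c\phi(c)$ and $\psi''(1)=c\phi(c)(R+1)/2$. The third derivative of $\psi$ is bounded on $[5/6,\infty)$. Taylor's formula gives

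$$E\psi(V/6)=\alpha(c)+\frac{c\phi(c)(R-2)}{72k}+O(k^{-3/2}).$$

For $k\ge k_0(c)$, the excess over $\alpha(c)$ is at least $c\phi(c)/(144k)$. The choice $k=\max\{k_0,\lfloor1/\kappa\rfloor+1\}$ satisfies $2b<\kappa$ and proves the first claim.

If $\kappa=\infty$, every $b$ is admissible. In (17), take $k=1$, $v=0$ and $g=b\sqrt{R/r}$, and let $b\to\infty$. The rejection event converges to

$$2\epsilon_1Z_1>\sqrt{r/R}\,(\epsilon_1^2+Z_1^2),$$

whose probability is $\pi^{-1}\arccos\sqrt{r/R}=\pi^{-1}\arcsin(1/c)$.

The final equivalence follows from (i) and from (ii) applied along subsequences. ∎

**Proof of Proposition 1:** Start from any configuration admissible in (2). Append $n$ observations with standard deviation $\sigma_1$ and with zeros for the original regressors. Add their indicator as a new regressor, and give its coefficient weight zero in $\gamma$.

The statistics $\hat\theta$ and $\hat V$, the variance ratio and the original leverages do not change. The new leverages equal $1/n$, which is at most $h$ for large $n$. As $n\to\infty$, $E|\sigma_J-\sigma_1|\to0$. Since $\rho_\tau$ is Lipschitz, $r_\tau(\sigma_J\epsilon)\to\sigma_1r_\tau(\epsilon)>0$. Hence $H(\tau)\to0$, while the rejection probability is unchanged. ∎
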